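# A SHORT PROOF OF THE OPTIMALITY CONDITIONS FOR AN ELLIPTIC CONTROL PROBLEM WITH CRITICAL EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of G. Wang's necessary conditions for a state-constrained control problem governed by the minimal positive solution of $-\Delta y=y^{(N+2)/(N-2)}+u$. As in his theorem, the controls are small and nonnegative, the cost is convex with subdifferentials locally bounded at the optimum, and a finite codimensionality condition is assumed. The state is obtained by a contraction. The multipliers come from Kakutani's fixed point theorem and one separation, without penalization or regularization.

**Key words and phrases:** Critical exponent, state constraint, finite codimensionality, contraction, Kakutani fixed point theorem.

## 1 INTRODUCTION

Let $\Omega\subset\mathbb R^N$, $N\ge3$, be a smooth bounded domain and let $p=\frac{N+2}{N-2}$. We consider the controlled equation

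$$-\Delta y=y^p+u\ \text{ in }\Omega,\qquad y|_{\partial\Omega}=0,\tag{1.1}$$

together with the cost

$$L(y,u)=G(y)+H(u).\tag{1.2}$$

Write $\|y\|=\|\nabla y\|_{L^2}$ for the norm of $H_0^1(\Omega)$ and $\|\cdot\|_{-1}$ for the dual norm on $H^{-1}(\Omega)$. Let $S$ be the best constant in $S\|y\|_{L^{p+1}}\le\|y\|$. The controls range over

$$U=B_r^+(0)=\{u\in L^\infty(\Omega):0\le u\le r\text{ a.e.}\},$$

where $r>0$ obeys the restriction of [1, §2]:

$$R:=\sup_{u\in U}\|u\|_{-1}<C_NS^{N/2},\qquad C_N=\frac4{N-2}\Big(\frac{N-2}{N+2}\Big)^{\frac{N+2}4}.\tag{1.3}$$

This threshold is due to Tarantello [3], whose $S$ is the square of ours. The state $y(u)$ is the minimal positive solution of (1.1) in $H_0^1(\Omega)$, with $y(0)=0$. The data satisfy the following hypotheses.

$(\mathbf{H_L})$ The functionals $G,H:L^2(\Omega)\to(-\infty,+\infty]$ are convex, lower semicontinuous and proper.

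$(\mathbf{H_F})$ $Q$ is a closed convex subset of a real Banach space $Y$, and $F:H_0^1(\Omega)\to Y$ is continuous.

A control $u\in U$ is *admissible* if $F(y(u))\in Q$. The problem is

$$(\mathbf P)\qquad\text{minimize }L(y(u),u)\text{ over the admissible controls.}$$

As in [1], an optimal pair is understood to have finite cost.

Wang [1, Theorem 4.1] obtained necessary conditions for (P), assuming also that $Y^*$ is strictly convex and $F$ is $C^1$. His proof starts from the existence theorem of [3] and a weighted eigenvalue problem. It regularizes $G$ and $H$, applies Ekeland's principle to a penalty functional, and passes to two successive limits. A weak-star convergence lemma from [2] keeps the multiplier from vanishing. The recent abstract multiplier rule in [4] follows the same penalty scheme. The other usual approach to such constraints combines separation with a stability theorem for nonlinear constraint systems (cf. [5], [6]).

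Two observations let us avoid both approaches. First, (1.3) is exactly the condition under which Sobolev's inequality makes (1.1) a contraction on a ball. Second, $U$ is compact in $H^{-1}(\Omega)$, so Kakutani's theorem can be applied directly to a set of controls, even if $Y$ is infinite dimensional.

The tools themselves are classical. In particular, the plan of deriving a multiplier rule from separation and a fixed point theorem is taken from the theory of finitely many constraints (cf. Halkin [7] and, for a recent version, [8]). Our Theorem 4.1 contains Wang's theorem, and its proof uses no result of [1]–[8].

## 2 THE MINIMAL POSITIVE SOLUTION

The operator $(-\Delta)^{-1}:H^{-1}(\Omega)\to H_0^1(\Omega)$ is an isometry, and it preserves order by the maximum principle. The inequalities of Hölder and Sobolev give

$$\int_\Omega|a|^{p-1}|h||\varphi|\,dx\le S^{-p-1}\|a\|^{p-1}\|h\|\,\|\varphi\|\qquad(a,h,\varphi\in H_0^1(\Omega)).\tag{2.1}$$

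**Theorem 2.1** *Assume (1.3).*

(i) *The state $y(u)$ exists for every $u\in U$, and $u\mapsto y(u)$ is Lipschitz from $(U,\|\cdot\|_{-1})$ to $H_0^1(\Omega)$.*

(ii) *Let $u^*\in U$ and $y^*=y(u^*)$. Then $-\Delta-p(y^*)^{p-1}$ has a bounded symmetric inverse $Z:H^{-1}(\Omega)\to H_0^1(\Omega)$, and*

$$\|y(u^*+w)-y^*-Zw\|=o(\|w\|_{-1})\quad\text{as }\|w\|_{-1}\to0,\ \ u^*+w\in U.\tag{2.2}$$

**Proof:** (i) The function $\rho-S^{-p-1}\rho^p$, $\rho\ge0$, has its maximum where $pS^{-p-1}\rho^{p-1}=1$, that is, at $\rho_0=p^{-(N-2)/4}S^{N/2}$. The maximum equals $(1-1/p)\rho_0=C_NS^{N/2}$. By (1.3) we can therefore choose $\rho\in(0,\rho_0)$ with

$$S^{-p-1}\rho^p+R\le\rho,\qquad\kappa:=pS^{-p-1}\rho^{p-1}<1.$$

Put

$$B=\{y\in H_0^1(\Omega):y\ge0,\ \|y\|\le\rho\},\qquad P_u(y)=(-\Delta)^{-1}(y^p+u).$$

By (2.1),

$$P_u(B)\subset B\quad(u\in U),\qquad\|pa^{p-1}h\|_{-1}\le\kappa\|h\|\quad(a\in B,\ h\in H_0^1(\Omega)).\tag{2.3}$$

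Integrating the last estimate along the segment between $y_1,y_2\in B$ gives

$$\|P_u(y_1)-P_v(y_2)\|\le\kappa\|y_1-y_2\|+\|u-v\|_{-1}.$$

Hence the iterates $P_u^n(0)$ converge to a fixed point $y(u)\in B$, and

$$\|y(u)-y(v)\|\le(1-\kappa)^{-1}\|u-v\|_{-1}.$$

We have $y(0)=0$. For $u\ne0$, the strong maximum principle gives $y(u)\ge(-\Delta)^{-1}u>0$. If $\tilde y\in H_0^1(\Omega)$ is any nonnegative solution of (1.1), then $P_u^n(0)\le P_u^n(\tilde y)=\tilde y$ for all $n$. Thus $y(u)$ is minimal.

(ii) By (2.3), the symmetric operator $-\Delta-p(y^*)^{p-1}$ is inverted by a Neumann series. Set

$$h=y(u^*+w)-y^*,\qquad f=(y^*+h)^p-(y^*)^p-p(y^*)^{p-1}h.$$

Subtracting the two state equations gives $h-Zw=Zf$. For each $\epsilon>0$ there is $c_\epsilon\ge1$ such that

$$|(1+s)^p-1-ps|\le\epsilon|s|+c_\epsilon|s|^p\qquad(s\ge-1).$$

By homogeneity, $|f|\le\epsilon(y^*)^{p-1}|h|+c_\epsilon|h|^p$, so (2.1) yields

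$$\|f\|_{-1}\le S^{-p-1}\big(\epsilon\|y^*\|^{p-1}+c_\epsilon\|h\|^{p-1}\big)\|h\|.$$

Since $\|h\|=O(\|w\|_{-1})$ and $\epsilon$ is arbitrary, (2.2) follows. ∎

## 3 FINITE CODIMENSIONALITY

A subset $A$ of a Banach space $X$ is *finite codimensional* (cf. [2]) if, for some $a\in\overline{\rm co}\,A$, the closed span of $A-a$ has finite codimension and $\overline{\rm co}\,(A-a)$ has nonempty interior in that span.

We need only one consequence of this definition: $\overline{\rm co}\,A$ contains a *disc*. By a disc we mean a set

$$x_0+\{x\in X_0:\|x\|_X<\delta\},$$

where $\delta>0$ and $X_0$ is a closed subspace of finite codimension. The next lemma is a standard form of the supporting hyperplane theorem.

**Lemma 3.1** *If a convex set $C\subset X$ contains a disc and $0\notin\operatorname{int}C$, then some nonzero $\ell\in X^*$ satisfies $\ell\le0$ on $C$.*

**Proof:** With the disc written as above, let $M=\operatorname{span}(C-x_0)$. Then $M\supset X_0$.

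If $M\ne X$, then $M/X_0$ is a proper subspace of the finite dimensional space $X/X_0$. So some nonzero $\ell\in X^*$ vanishes on $M$. It is constant on $C$, and either $\ell$ or $-\ell$ will do.

If $M=X$, choose $x_1,\dots,x_m\in C$ so that the vectors $x_i-x_0$ form a basis of a complement of $X_0$. The points

$$x_0+x+\sum_i s_i(x_i-x_0),\qquad x\in X_0,\quad\|x\|_X<\tfrac\delta2,\quad s_i>0,\quad\sum_i s_i<\tfrac12,$$

form a nonempty open set, and they lie in $C$ by convexity. The Hahn–Banach theorem now separates $0$ from $C$. ∎

## 4 NECESSARY CONDITIONS FOR OPTIMALITY

Let $(y^*,u^*)$ be an optimal pair, let $F$ be Fréchet differentiable at $y^*$, and let $Z$ be as in Theorem 2.1. The solutions of the variational equation with source $(v-u^*)^+$, $v\in U$, form the set

$$R^+=\{Z[(v-u^*)^+]:v\in U\}.$$

We impose the following condition.

$(\mathbf{H_R^+})$ The set $F'(y^*)R^+-Q$ is finite codimensional in $Y$.

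This is one half of hypothesis $(H_R)$ in [1], which asks the same for the negative parts.

We quote two general theorems. The first is Kakutani's theorem in Banach spaces. The second is the basic rule of subdifferential calculus.

**Theorem A** ([9]): Let $K$ be a nonempty compact convex subset of a Banach space. Suppose that $\Gamma$ assigns a nonempty convex set $\Gamma(w)\subset K$ to each $w\in K$, and that its graph is closed. Then $w\in\Gamma(w)$ for some $w\in K$.

**Theorem B** ([10, Chapter I, §5]): Let $f_1,f_2$ be proper convex lower semicontinuous functions on a Hilbert space, and let $A$ be a bounded linear operator on it. If $f_1(x)$ is finite and $f_2$ is finite and continuous at $Ax$, then $\partial f_2(Ax)\ne\emptyset$ and

$$\partial(f_1+f_2\circ A)(x)=\partial f_1(x)+A^*\partial f_2(Ax).$$

The following fact is also known (cf. [11]). We include a proof.

**Lemma 4.1** *Let $f$ be a proper convex lower semicontinuous function on a Hilbert space with norm $|\cdot|$. If $f(x^*)$ is finite and $\partial f$ is locally bounded at $x^*$, then $f$ is finite and Lipschitz near $x^*$.*

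**Proof:** Let $M$ bound all subgradients at points within distance $2\rho$ of $x^*$. Fix $x$ with $|x-x^*|<\rho$, and let $x_k$ minimize $f+k|\cdot-x|^2$. Then $2k(x-x_k)\in\partial f(x_k)$ and

$$f(x_k)+k|x_k-x|^2\le f(x^*)+k|x^*-x|^2.$$

Since $f$ has a continuous affine minorant, this gives $\limsup_{k\to\infty}|x_k-x|\le|x^*-x|$. For large $k$ we thus have $|x_k-x^*|<2\rho$, whence

$$2k|x-x_k|\le M,\qquad f(x_k)\le f(x^*)+2M\rho.$$

So $x_k\to x$, and $f(x)\le f(x^*)+2M\rho$ by lower semicontinuity. A proper convex function that is bounded above near a point is Lipschitz near that point. ∎

**Theorem 4.1** *Assume (1.3), $(H_L)$ and $(H_F)$, and let $(y^*,u^*)$ be optimal for (P). Suppose that $F$ is Fréchet differentiable at $y^*$, that $(H_R^+)$ holds, and that $\partial G$ and $\partial H$ are locally bounded in $L^2(\Omega)$ at $y^*$ and $u^*$ respectively. Then there exist*

$$(\lambda,\psi,q)\in[-1,0]\times H_0^1(\Omega)\times Y^*,\qquad\alpha\in\partial G(y^*),\qquad\beta\in\partial H(u^*),$$

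*with $(\lambda,q)\ne0$, such that*

$$\langle q,\eta-F(y^*)\rangle\le0\qquad\forall\eta\in Q,\tag{4.1}$$

$$-\Delta\psi=p(y^*)^{p-1}\psi+\lambda\alpha-[F'(y^*)]^*q\quad\text{in }\Omega,\qquad\psi|_{\partial\Omega}=0,\tag{4.2}$$

$$\langle\psi+\lambda\beta,v-u^*\rangle\le0\qquad\forall v\in U.\tag{4.3}$$

*If $[F'(y^*)]^*$ is injective, then $(\lambda,\psi)\ne0$.*

**Proof:** Put $W=U-u^*$, $Q_0=Q-F(y^*)$, $T=F'(y^*)Z$ and

$$j(w)=L(y^*+Zw,\,u^*+w)-L(y^*,u^*)\qquad(w\in L^2(\Omega)).$$

The sets $W\subset L^2(\Omega)$ and $Q_0\subset Y$ are closed and convex, both contain $0$, and $W$ is bounded. The function $j$ is convex and lower semicontinuous, with $j(0)=0$. By Lemma 4.1 we can fix $\epsilon\in(0,1]$ such that $j\le1$ on $\epsilon W$.

Every closed convex subset of $W$ is weakly compact in $L^2(\Omega)$. It is therefore compact in $H^{-1}(\Omega)$, since the embedding $L^2(\Omega)\subset H^{-1}(\Omega)$ is compact.

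We shall apply Lemma 3.1 to the convex set

$$C=\{(s,\xi)\in\mathbb R\times Y:\ j(w)\le s\text{ and }Tw+\xi\in Q_0\text{ for some }w\in W\}.$$

*Step 1: $C$ contains a disc.* The convex set $TW-Q$ is closed, because $TW$ is compact. It contains $F'(y^*)R^+-Q$, because $(v-u^*)^+=\max(v,u^*)-u^*\in W$ for $v\in U$. By $(H_R^+)$ it contains a disc, and hence so does $Q_0-TW$. Since $\epsilon W\subset W$ and $\epsilon Q_0\subset Q_0$, we have

$$[1,\infty)\times\epsilon(Q_0-TW)\subset C.$$

Thus $C$ contains a disc of $\mathbb R\times Y$.

*Step 2: $0\notin\operatorname{int}C$.* For $0<t\le1$ and $w\in W$ we have $u^*+tw\in U$. Define $e_t:W\to Y$ by

$$F(y(u^*+tw))-F(y^*)=t\,\big(Tw+e_t(w)\big).\tag{4.4}$$

By Theorem 2.1(i), $e_t$ is continuous for the $H^{-1}$ norm. Now use (2.2), the differentiability of $F$ at $y^*$, and the Lipschitz continuity of $G$ near $y^*$. They show that, as $t\to0$ and uniformly in $w\in W$, we have $e_t(w)\to0$ and

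$$L(y(u^*+tw),u^*+tw)-L(y^*,u^*)=j(tw)+o(t)\le t\,j(w)+o(t).\tag{4.5}$$

Suppose that $0\in\operatorname{int}C$. Choose $\delta>0$ such that $(-\delta,\xi)\in C$ whenever $\|\xi\|_Y\le\delta$. Fix $t$ so small that, on all of $W$, we have $\|e_t\|_Y\le\delta$ and the remainder in (4.5) is at most $t\delta/2$. Set

$$K=\{w\in W:j(w)\le-\delta\},\qquad\Gamma(w)=\{w'\in K:Tw'+e_t(w)\in Q_0\}.$$

The set $K$ is convex and compact in $H^{-1}(\Omega)$, and it is nonempty since $(-\delta,0)\in C$. Each $\Gamma(w)$ is convex, and it is nonempty since $(-\delta,e_t(w))\in C$. The graph of $\Gamma$ is closed, since $T$ and $e_t$ are continuous and $Q_0$ is closed.

Theorem A gives $w\in K$ with $Tw+e_t(w)\in Q_0$. As $tQ_0\subset Q_0$, (4.4) shows that $u^*+tw$ is admissible. By (4.5) its cost is at most $L(y^*,u^*)-t\delta/2$. This contradicts optimality.

*Step 3: the multipliers.* Lemma 3.1 gives $(\lambda,q)\in\mathbb R\times Y^*$ with $|\lambda|+\|q\|_{Y^*}=1$ and

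$$\lambda s+\langle q,\xi\rangle\le0\qquad\forall(s,\xi)\in C.$$

The set $C$ contains the points

$$(1,0),\qquad(0,\eta-F(y^*))\quad(\eta\in Q),\qquad(j(w),-Tw)\quad(w\in\epsilon W).$$

These give, in turn, $\lambda\in[-1,0]$, the inequality (4.1), and

$$|\lambda|\,j(w)+\langle q,Tw\rangle\ge0\qquad\forall w\in\epsilon W.$$

It follows that there are $\alpha\in\partial G(y^*)$ and $\beta\in\partial H(u^*)$ with

$$|\lambda|\big(\langle\alpha,Zw\rangle+\langle\beta,w\rangle\big)+\langle q,Tw\rangle\ge0\qquad\forall w\in\epsilon W.\tag{4.6}$$

Indeed, both subdifferentials are nonempty by Lemma 4.1 and Theorem B, which settles the case $\lambda=0$. If $\lambda\ne0$, let $f_1$ equal $|\lambda|^{-1}\langle q,T\,\cdot\,\rangle$ on $\epsilon W$ and $+\infty$ elsewhere in $L^2(\Omega)$. Then $0\in\partial(f_1+j)(0)$. Applying Theorem B once for $G$ and once for $H$, we find $\alpha,\beta$ with $-Z^*\alpha-\beta\in\partial f_1(0)$. This is (4.6).

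Since (4.6) is linear in $w$, it holds on all of $W$. Define

$$\psi=Z\big(\lambda\alpha-[F'(y^*)]^*q\big),$$

so that (4.2) holds. For $w=v-u^*\in W$, the symmetry of $Z$ and (4.6) give

$$\langle\psi+\lambda\beta,w\rangle=\lambda\big(\langle\alpha,Zw\rangle+\langle\beta,w\rangle\big)-\langle q,Tw\rangle\le0,$$

which is (4.3).

Finally, if $(\lambda,\psi)=0$, then $q\ne0$, while (4.2) gives $[F'(y^*)]^*q=0$. This is impossible when $[F'(y^*)]^*$ is injective. ∎

**Remark 4.1** The value of the constant in (1.3) is not essential. Theorems 2.1 and 4.1 remain true if (1.3) is replaced by the assumption that (1.1) has a nonnegative solution $\bar y\in H_0^1(\Omega)$ for some constant control $\sigma>r$. It suffices to find a closed convex set $B$ of nonnegative functions that contains $0$ and satisfies (2.3) with $\kappa<1$. A classical comparison provides one (cf. [12] and [1, Lemma 2.1]).

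Let $\theta=(r/\sigma)^{1/2}$. The iterates $P_{\theta\sigma}^n(0)$ increase and stay below $\bar y$. By dominated convergence they tend to a solution $y_1\le\bar y$ for the control $\theta\sigma$. The difference $\phi=\bar y-y_1$ satisfies

$$-\Delta\phi\ge py_1^{p-1}\phi+(1-\theta)\sigma,$$

so $\phi>0$. Test this inequality with $h^2/(\phi+\tau)$, where $h\in C_c^\infty(\Omega)$ and $\tau>0$. Using $\nabla\phi\cdot\nabla\big(h^2/(\phi+\tau)\big)\le|\nabla h|^2$ and letting $\tau\to0$, we get

$$\int_\Omega py_1^{p-1}h^2\,dx\le\|h\|^2.$$

By density this holds on $H_0^1(\Omega)$. Take $B=\{y\in H_0^1(\Omega):0\le y\le\theta y_1\}$. The Cauchy–Schwarz inequality gives the estimate in (2.3) with $\kappa=\theta^{p-1}$. The inclusion $P_u(B)\subset B$ follows from $(\theta y_1)^p+r\le\theta(y_1^p+\theta\sigma)$.

## References

[1] G. Wang, Optimal control problems governed by an elliptic differential equation with critical exponent, in: S. Chen et al. (eds.), *Control of Distributed Parameter and Stochastic Systems*, IFIP, 1999.

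[2] X. Li and J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, Boston, 1995.

[3] G. Tarantello, On nonhomogeneous elliptic equations involving critical Sobolev exponent, Ann. Inst. H. Poincaré Anal. Non Linéaire 9 (1992), 281–304.

[4] X. Liu, Q. Lü, H. Zhang and X. Zhang, Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems, arXiv:2102.00652.

[5] S. M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, SIAM J. Numer. Anal. 13 (1976), 497–513.

[6] J. Zowe and S. Kurcyusz, Regularity and stability for the mathematical programming problem in Banach spaces, Appl. Math. Optim. 5 (1979), 49–62.

[7] H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, SIAM J. Control 12 (1974), 229–236.

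[8] H. Yilmaz, A generalization of multiplier rules for infinite-dimensional optimization problems, arXiv:2001.07480.

[9] H. F. Bohnenblust and S. Karlin, On a theorem of Ville, in: *Contributions to the Theory of Games*, Ann. of Math. Studies 24, Princeton University Press, 1950, 155–160.

[10] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.

[11] R. T. Rockafellar, Local boundedness of nonlinear, monotone operators, Michigan Math. J. 16 (1969), 397–407.

[12] M. G. Crandall and P. H. Rabinowitz, Some continuation and variational methods for positive solutions of nonlinear elliptic eigenvalue problems, Arch. Rational Mech. Anal. 58 (1975), 207–218.
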